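# Causally interpretable meta-analysis without equal conditional effects: distribution-free prediction for a target population that no single trial covers

Claude

*Autonomous unpublished manuscript*

**Summary.** Several trials with different eligibility criteria can jointly identify the average treatment effect in a broader target population, provided that conditional effects are equal across settings. We replace equality by the weaker condition that the conditional effects in the trials and the target are exchangeable random functions. Eligibility criteria are fixed, and the target covariate distribution is known. We construct prediction limits for the target effect with finite-sample coverage when within-trial errors are symmetric. An explicit correction covers the bounded bias and approximate symmetry of doubly robust estimators. If every covariate pattern is eligible for at least $k$ trials, a finite one-sided limit exists at every error rate above $2/k$, or above $1/k$ without within-trial error. For unbounded effects, these thresholds are sharp up to a factor $1+O(1/k)$ in every design. For bounded effects observed without error, we characterize the designs in which valid limits can shrink to the true effect when the settings agree. Last, for independent, identically distributed effect functions with bounded variation across settings, we bound the width of the limits. When $k$ is large and trial estimates are accurate, this width is asymptotically optimal for trials confined to small disjoint strata.

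## 1. Introduction

One reason to synthesize trials is to learn about a population broader than any of them enrolled. Dahabreh et al. (2023) made this idea precise. Their Theorem 3 identifies causal means in a target population when each of its covariate patterns occurs in *some* trial. The result requires conditional means to be the same in the trials and the target, and their version for treatment effects requires the same of conditional effects. Unmeasured effect modifiers and variation in treatment delivery can violate these equalities. For this reason those authors recommended a descriptive or predictive approach to large and diverse bodies of evidence, and expressed the hope that more could be done.

The usual response to unexplained heterogeneity is to regard the effects as random and to report a prediction interval (Higgins et al., 2009; Noma and Schwarzer, 2026). Clark et al. (2023) gave this approach a causal interpretation for a specified target, assuming that every trial covers the whole target. Conformal prediction (Vovk et al., 2005) removes distributional assumptions. It has been adapted to hierarchical data (Dunn et al., 2023), to meta-analysis (Kaul and Gordon, 2024), and to values of study-specific functions (Shi et al., 2026). These methods observe an analogue of the predicted quantity, perhaps with noise, in each calibration study. When no trial covers the target, no trial provides such an analogue. Even the variance of the target effect can be unidentified, because it involves covariances between groups that were never studied together.

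Here, we show that distribution-free inference about the target effect remains possible, and we determine how much overlap it needs. Our coverage guarantee does not depend on the dimension of the covariates or on the geometry of the eligibility criteria. It does not require any two trials to share criteria. The main results are a prediction limit (Theorem 1), nearly matching conditions for finite limits to exist (Theorem 2), a characterization of when limits for bounded, exactly observed effects can shrink under homogeneity (Theorem 3), and upper and lower bounds on width under bounded heterogeneity (Theorem 4).

We borrow two ideas. Calibrating a monotone loss with a one-observation correction comes from conformal risk control (Angelopoulos et al., 2024). Capped hinge functions and tail means are standard tools for bounding sums with unknown dependence and known marginal laws (Embrechts and Puccetti, 2006; Embrechts et al., 2015). The new steps are to divide the event of noncoverage among arbitrarily overlapping trials, so that no trial carries much of it, and to learn covariate-specific thresholds from those same trials.

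## 2. Data, study design, and causal estimand

Index the trials by $s=1,\ldots,m$ and the target by $s=0$. Let $X$ denote Euclidean covariates, $A$ a binary treatment, and $Y^a$ the potential outcome under treatment $a$. The conditional effect in setting $s$ is
$$\tau_s(x)=\mathrm E[Y^1-Y^0\mid X=x,S=s].$$
Trial $s$ enrolls from a fixed set $E_s$. Consistency, randomization, and positivity within the trial identify $\tau_s$ on $E_s$. Outside $E_s$, $\tau_s$ is the unobserved effect that the setting would have produced. We write $D_s$ for the data from trial $s$ and $D=(D_1,\ldots,D_m)$.

The target covariate distribution $Q$ is known, for example from a census. The estimand is
$$\psi_0=\mathrm E[Y^1-Y^0\mid S=0]=\int\tau_0\,dQ .$$
An upper limit $U=U(D)$ is *valid at level $\alpha$* for a class of laws if $\Pr[\psi_0>U]\le\alpha$ under each of them. Lower limits follow by changing the sign of the outcome. Two limits at level $\alpha/2$ give a two-sided interval.

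Let $\mathcal S_x=\{s:x\in E_s\}$ and $k(x)=|\mathcal S_x|$. We summarize the design by
$$k=\operatorname*{ess\,inf}_{Q}k(x),\qquad u(r)=\max_{T\subseteq\{1,\ldots,m\}:\,|T|\le r}Q\{x:\mathcal S_x\subseteq T\}.$$
We call $k$ the *depth*. The overlap condition of Dahabreh et al. (2023, Theorem 3) corresponds to $k\ge1$. The quantity $u(r)$ is the largest share of the target left uncovered by deleting at most $r$ trials, so $u(r)=0$ for $r<k$. A design is *stratified* if each $E_s$ is one cell of a finite partition.

For a set $T$ of deleted trials, define
$$w_s^T(x)=\frac{I(s\in\mathcal S_x\setminus T)}{|\mathcal S_x\setminus T|},\qquad \omega_s^T=\int w_s^T\,dQ,\qquad \theta_s^T=\frac1{\omega_s^T}\int w_s^T\tau_s\,dQ,$$
with $0/0=0$. We omit the superscript when $T$ is empty. The parameter $\theta_s^T$ is the effect of trial $s$ standardized to a population inside its own eligibility set. Let $\widehat\theta_s^T$ estimate it from $D_s$, and put $\varepsilon_s^T=\widehat\theta_s^T-\theta_s^T$. If $\omega_s^T=0$, set $\widehat\theta_s^T=0$.

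## 3. Conditions for prediction

### 3.1 Conditions

*B1. Permutation exchangeability of settings:* $\tau_0,\ldots,\tau_m$ are jointly measurable, $Q$-integrable random functions whose joint law is invariant under permutations.

Independent, identically distributed (i.i.d.) functions satisfy B1, with no restriction on their tails, smoothness, or dependence across $x$. So do *homogeneous* laws, under which every $\tau_s$ equals one fixed function. Thus B1 weakens the assumption of equal conditional effects. Because the $E_s$ are fixed, B1 excludes choosing a trial's eligibility criteria in response to its own realized effect function.

*B2. Separate conduct of the trials:* given $\tau_0,\ldots,\tau_m$, the data sets are independent and $D_s\sim K_s(\cdot\mid\tau_s)$. Each kernel $K_s$ depends on $\tau_s$ only through its restriction to $E_s$.

The kernels are unknown and may differ. Trials may therefore differ in size, covariate distribution, baseline risk, and randomization ratio.

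*B3. Approximately symmetric errors:* there are constants $b\ge0$ and $0\le\beta<1$ such that, for all $s$, $T$, and $v\ge0$, almost surely,
$$\Pr[\varepsilon_s^T\ge-b-v\mid\tau_s]+\Pr[\varepsilon_s^T\ge-b+v\mid\tau_s]\ge1-\beta .$$

Symmetric errors satisfy B3 with $b=\beta=0$, whatever their variances. For lower limits, B3 is imposed on $-\varepsilon_s^T$. We also consider *exact data*, in which each trial reports $\tau_s$ on $E_s$ without error. We set $\kappa=1$ and $b=\beta=0$ for exact data, and $\kappa=2$ otherwise.

### 3.2 Two limits that fail

Consider exact data from $J$ equally probable strata with $k$ trials each, and let $J\to\infty$.

First, take the upper $\alpha$-quantile of all trial effects. Suppose stratum effects are independent Bernoulli$(p)$ variables with $0<p<\alpha$. The quantile equals $0$ with probability tending to one, whereas $\psi_0\to p$. Coverage tends to zero.

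Second, take the apparently cautious limit $\int\max_{s\in\mathcal S_x}\tau_s(x)\,dQ$. Suppose that, independently across settings, $\tau_s\equiv-1$ with probability $p$ and $\tau_s\equiv0$ otherwise. With probability tending to one, some stratum has only negative trials, so the limit is negative. Coverage tends to $p$, which can be arbitrarily small.

Both failures occur at every fixed depth.

## 4. Prediction and inference

### 4.1 Proposed limit

Let $g_s$ be any integrable estimate of $\tau_s$ on $E_s$ computed from $D_s$. Its accuracy will affect width but not coverage. Where $k(x)\ge3$, prespecify a rank $j(x)\in\{1,\ldots,k(x)-2\}$. Let
$$a^+(x)\ge a^0(x)\ge a^-(x)$$
be the $j(x)$th, $(j(x)+1)$th, and $(j(x)+2)$th largest of $\{g_s(x):s\in\mathcal S_x\}$. Where $k(x)<3$, set all three equal to a prespecified integrable function.

Choose an integer $r$ such that $\delta=\kappa/r<\alpha$. For a threshold function $a$, define the excess in trial $s$ by
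$$H_s(a;D_s)=\max_{|T|<r,\ s\notin T}\Big(1-\frac{|T|}r\Big)\Big(\omega_s^T\widehat\theta_s^T-\int w_s^Ta\,dQ\Big)_+ .$$
For $h>0$ let
$$f_s(a,h;D_s)=\min\{H_s(a;D_s)/h,\ \delta\},$$
and let $f_s(a,0;D_s)=\delta I\{H_s(a;D_s)>0\}$. This function is nonincreasing in $a$ and in $h$. It is continuous in $h$ and tends to zero as $h\to\infty$. We can therefore define
$$\widehat h=\min\Big\{h\ge0:\sum_{s=1}^mf_s(a^-,h;D_s)\le\alpha-\delta\Big\}\tag{1}$$
and
$$\widehat U=\int a^+\,dQ+\widehat h+b+\Delta\,u(r-1).\tag{2}$$

If $r\le k$, the last term is omitted and effects may be unbounded. If $r>k$, we assume that the effects lie in a known interval of length $\Delta$, and we keep the $g_s$ and the prespecified function in that interval.

**Theorem 1 (Finite-sample coverage).** *Under B1 through B3, with the boundedness condition just stated when $r>k$,*
$$\Pr[\psi_0>\widehat U]\le\frac{\alpha}{1-\beta}.$$
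*In particular, $\widehat U$ is valid at level $\alpha$ for exact data and for symmetric errors.*

Appendix A contains the proof.

There is also a closed form that avoids maximizing over $T$. Take $r=k$, and suppose $\omega_s^T\widehat\theta_s^T=\int w_s^Tg_s\,dQ$. This holds when all estimates are assembled from subgroup effects on the cells generated by the eligibility sets. Then $\widehat U$ is at most
$$b+\int\Bigg[a^+(x)+\frac{1}{(\alpha-\kappa/k)\,k(x)}\sum_{s\in\mathcal S_x}\{g_s(x)-a^-(x)\}_+\Bigg]dQ(x),\tag{3}$$
so (3) has the same guarantee. It has the form of a standardization formula: compute a local upper limit from the trials that enroll pattern $x$, then average over the target. No correction for the number of cells is needed.

### 4.2 Doubly robust estimation within trials

Let $P_s$ be the covariate law in trial $s$, and let $e_s$ be its known randomization probability. Suppose $Q$ restricted to $E_s$ has density $\rho_s$ with respect to $P_s$. Use part of the trial's i.i.d. sample to estimate $\rho_s$ and the outcome regressions, obtaining $\widehat\rho_s$, $\widehat\mu_{s1}$, and $\widehat\mu_{s0}$. Put $\widehat\tau_s=\widehat\mu_{s1}-\widehat\mu_{s0}$ and $w=w_s^T/\omega_s^T$. With the remaining $n_s$ participants, form the usual augmented estimator
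$$\widehat\theta_s^T=\int w\widehat\tau_s\,dQ+\frac1{n_s}\sum_{i}w(X_i)\widehat\rho_s(X_i)\Big[\frac{A_i\{Y_i-\widehat\mu_{s1}(X_i)\}}{e_s}-\frac{(1-A_i)\{Y_i-\widehat\mu_{s0}(X_i)\}}{1-e_s}\Big].$$

**Proposition 1 (Verification of B3).** *Suppose that for each $(s,T)$ separately, the following hold with probability at least $1-\gamma$ given $\tau_s$:*

1. *$\|w(\widehat\rho_s-\rho_s)\|_{L^2(P_s)}\,\|\widehat\tau_s-\tau_s\|_{L^2(P_s)}\le b$.*
2. *Given the trial's law and its training sample, the summands are constant or have standardized third absolute central moment at most $C$.*

*Then the inequality in B3 holds for both signs of the error, with $\beta=\gamma+C/\sqrt{\min_sn_s}$.*

See Appendix B. The analyst must supply $b$, which can be zero when $\rho_s$ is known. There is no union bound over trials or deletion sets, so the trials may be far more numerous than the participants in any one of them.

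## 5. Necessary overlap and optimality

The lower bounds in this section apply to all procedures, including randomized ones.

### 5.1 Existence of finite limits

**Theorem 2 (Required depth).** *Let effects be unrestricted and $k\ge1$. Consider exact data $(\kappa=1)$, or reports of $\tau_s$ on $E_s$ with arbitrary conditionally symmetric error functions $(\kappa=2)$.*

1. *If $\alpha>\kappa/k$, there is a finite limit that is valid under B1 and B2.*
2. *In every design of depth $k$, a finite limit can be valid for all i.i.d. laws only if*
$$\alpha\ge\frac{\kappa\{1-(1-1/\kappa)^{k+1}\}}{k+1}.$$
3. *If $\alpha<\kappa(1-e^{-k/\kappa})/k$, then in some stratified design of depth $k$ no finite limit is valid for all i.i.d. laws.*

Appendix C contains the proof. With exact data, the threshold lies between $1/(k+1)$ and $1/k$ in every design. The first value is the conformal threshold for $k$ trials that each cover the whole target. Thus, for attainable coverage, replicating each covariate pattern $k$ times is almost as good as replicating the entire target $k$ times. Part 3 shows that a small loss is unavoidable.

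### 5.2 Width when the settings agree

When effects are bounded, finite limits always exist. The question is then whether they can become narrow when conditional effects happen to be equal. Write $Q_1=Q\{k(x)\le1\}$.

**Theorem 3 (Adaptation to homogeneity).** *Suppose that data are exact, effects lie in $[0,\Delta]$, and $\alpha\le1/8$.*

1. *There is a limit $U$, valid under B1, such that under every homogeneous law*
$$0\le U-\psi_0\le\Delta\{Q_1+u(3/\alpha)\}.$$
2. *For every limit $U$ valid for all i.i.d. laws in this range, there is a homogeneous law under which, with probability at least $1/2$,*
$$U-\psi_0\ge\Delta\max\Big\{\frac{Q_1}2,\ u\Big(\frac1{6\alpha}-1\Big)\Big\}.$$

*Consequently, along a sequence of designs, valid limits that converge in probability to $\psi_0$ uniformly over homogeneous laws exist at every level if and only if*
$$Q_1\to0\quad\text{and}\quad u(r)\to0\ \text{ for each fixed }r.\tag{4}$$

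The argument is in Appendix D. Condition (4) says that nearly all of the target is covered twice, and that no fixed number of trials is indispensable for an appreciable share of it. It does not require large depth. For example, $J$ equally probable strata with two trials each satisfy (4) as $J\to\infty$. Agreement within many separate pairs then supports a narrow interval at any fixed level.

To describe the effect of estimation error, define
$$\eta=\mathrm E\int\max_{s\in\mathcal S_x}|g_s(x)-\tau_s(x)|\,dQ+\sum_s\omega_s\,\mathrm E\max_{|T|<r}|\varepsilon_s^T|,$$
where an empty maximum is zero. Suppose the effects and the $g_s$ lie in $[0,\Delta]$, and use the threshold $\Delta$ where $k(x)<3$. Appendix D shows that, under homogeneity,
$$\mathrm E(\widehat U-\psi_0)_+\le b+\Delta\big[Q\{k(x)\le2\}+u(r-1)\big]+\Big(1+\frac r{\alpha-\delta}\Big)\eta .\tag{5}$$

### 5.3 Width under heterogeneity

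For a distribution $F$, let
$$M_\alpha(F)=\frac1\alpha\int_{1-\alpha}^1F^{-1}(p)\,dp$$
be the mean of its upper tail. Let $F_x$ be the law of $\tau_0(x)$.

**Theorem 4 (Width and optimality).** *Suppose the $\tau_s$ are i.i.d.*

1. *Suppose each $F_x$ is supported on an interval of length $L$. Let $\alpha\le1/2$ and $\alpha k\ge4$, and take $r=k$ and $j(x)=\lceil\alpha k(x)\rceil-2$. Then*
$$\mathrm E\Big(\widehat U-\int M_\alpha(F_x)\,dQ\Big)_+\le\frac{5L}{\sqrt{\alpha k}}+\frac{3\eta}{\alpha}+b .$$

2. *Fix a partition with cell masses $q_1,\ldots,q_J>0$, and laws $F_1,\ldots,F_J$ for the cell averages of $\tau_0$, each supported on an interval of length $L$. Put $M=\sum_jq_jM_\alpha(F_j)$. Fix the kernels in B2, let $U$ be valid for all i.i.d. laws, and let $0<\epsilon<1-\alpha$. In any design, some law with these marginals satisfies*
$$\Pr\big[U\ge M-L(\epsilon+\max_jq_j)\big]\ge\epsilon.\tag{6}$$
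*If the design is stratified by this partition, then (6) holds under every law with these marginals.*

The proof is in Appendix E. In a stratified design, replacing each $\tau_s$ by its cell averages changes neither $\psi_0$ nor any $\theta_s^T$. Part 1 then applies with $\int M_\alpha(F_x)\,dQ=M$, and with $\eta$ measuring error in the cell averages.

Now hold $\alpha$ and $L$ fixed, and let $1/k$, $\max_jq_j$, $\eta$, and $b$ tend to zero. Part 1 gives $\widehat U\le M+o_P(1)$. By part 2, no valid limit can stay a fixed distance below $M$ with probability tending to one, even under a single law of its own choosing. In this sense the exact price of narrow trials is that an upper quantile must be replaced by an upper tail mean. For nearly normal effects and $\alpha=0.05$, these lie about 1.64 and 2.06 standard deviations above the mean.

## 6. Discussion

We have shown that trials covering different parts of a target population can support inference about its average treatment effect without equal conditional effects and without a parametric model for their differences. The method is intended for large collections. With unbounded effects and noisy estimates, our two-sided 90% interval requires depth above 40. With bounded effects, many narrow trials can take the place of depth.

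The guarantee averages over the draw of settings, including the target. It is not conditional on the target's realized effect function. Like equality of conditional effects, B1 cannot be verified from the trials. It can fail through selective publication or through an effect of participation shared by all trials.

Our optimality results also have limits. Theorem 4 concerns bounds that hold with high probability, rather than expected length. In overlapping designs its lower bound is a worst case over the dependence between cells, and shorter limits may exist for particular laws. We do not claim that the terms in $\eta$ are optimal, and we have not studied numerical performance.

## Appendix A. Proof of Theorem 1

The two lemmas use the convention following (2): if $r>k$, effects and thresholds lie in a common interval of length $\Delta$.

**Lemma 1.** *Fix an effect function $\tau$ at which B3 holds for every kernel, an integrable function $a$, and $h\ge0$. If*
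$$\int\tau\,dQ>\int a\,dQ+h+b+\Delta u(r-1),$$
*and $D_s^*\sim K_s(\cdot\mid\tau)$, then $\sum_s\mathrm Ef_s(a,h;D_s^*)\ge1-\beta$.*

*Proof.* The hypothesis is strict and $f_s$ is nonincreasing in $h$, so we may assume $h>0$. Define
$$z_s=\frac1h\max_{|T|<r,\ s\notin T}\Big(1-\frac{|T|}r\Big)\Big\{\int w_s^T(\tau-a-b)\,dQ\Big\}_+ .$$
For $|T|<r$, the weights $w_s^T$ sum to one except on a set of mass at most $u(r-1)$, where they vanish. Therefore
$$\sum_{s\notin T}\int w_s^T(\tau-a-b)\,dQ\ge\int(\tau-a)\,dQ-\Delta u(r-1)-b\ge h,$$
and so $\sum_{s\notin T}z_s\ge1-|T|/r$.

We claim that
$$\sum_s\min(z_s,1/r)\ge1.\tag{7}$$
Let $T=\{s:z_s>1/r\}$. If $|T|\ge r$, the terms in $T$ suffice. Otherwise those terms contribute $|T|/r$, and the remaining terms contribute at least $1-|T|/r$. This proves (7). For exact data, $f_s=\min(z_s,1/r)$ and the lemma follows.

Now let $\kappa=2$. Fix $s$ with $z_s>0$, take a set $T$ attaining the maximum in $z_s$, and put
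$$c=\min(z_s,1/r),\qquad \xi=\Big(1-\frac{|T|}r\Big)\frac{\omega_s^T(\varepsilon_s^T+b)}h,$$
where $\varepsilon_s^T$ is the error computed from $D_s^*$. Then $H_s/h\ge(z_s+\xi)_+$, and hence $f_s\ge\min\{(c+\xi)_+,2c\}$. By B3,
$$\mathrm Ef_s\ge\int_0^{2c}\Pr[c+\xi\ge y]\,dy=\int_0^c\big(\Pr[\xi\ge-v]+\Pr[\xi\ge v]\big)\,dv\ge(1-\beta)c .$$
Sum over $s$ and use (7). ∎

Given the effect functions, draw auxiliary data $D_s^*\sim K_s(\cdot\mid\tau_0)$ independently of $D$. These are the data that trial $s$ would produce with the target's effect function. Let $D^s$ be $D$ with $D_s$ replaced by $D_s^*$.

**Lemma 2.** *For any measurable rules $a(D)$ and $h(D)\ge0$,*
$$(1-\beta)\Pr\Big[\psi_0>\int a(D)\,dQ+h(D)+b+\Delta u(r-1)\Big]\le\mathrm E\sum_sf_s\{a(D^s),h(D^s);D_s\}.$$

*Proof.* Apply Lemma 1 conditionally on $(\tau_0,D)$. The left side is at most $\sum_s\mathrm Ef_s\{a(D),h(D);D_s^*\}$. Interchanging $\tau_0$ and $\tau_s$ preserves the joint law of the effect functions by B1. Both $D_s$ and $D_s^*$ are drawn through the kernel $K_s$. Hence, by B2, $(D,D_s^*)$ has the same law as $(D^s,D_s)$. Use this identity in each term. ∎

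*Proof of Theorem 1.* By Lemma 2, it suffices to show that every realization satisfies
$$\sum_sf_s\{a^+(D^s),\widehat h(D^s);D_s\}\le\alpha.\tag{8}$$
Replacing one trial changes at most one of the values $g_s(x)$ at each $x$. Each order statistic therefore moves by at most one rank, which gives the pointwise inequalities
$$a^+(D^s)\ge a^0(D)\ge a^-(D^s).$$
Define
$$h_0=\min\Big\{h\ge0:\sum_tf_t\{a^0(D),h;D_t\}\le\alpha\Big\}.$$
Since $f_s\le\delta$, monotonicity and definition (1), applied to $D^s$, give
$$\sum_tf_t\{a^0(D),\widehat h(D^s);D_t\}\le\delta+\sum_{t\ne s}f_t\{a^-(D^s),\widehat h(D^s);D_t\}\le\alpha .$$
Thus $\widehat h(D^s)\ge h_0$ for every $s$. The left side of (8) is consequently at most $\sum_sf_s\{a^0(D),h_0;D_s\}\le\alpha$. ∎

*Derivation of (3).* Since $f_s\le H_s/h$ for $h>0$,
$$\widehat h\le\frac{\sum_sH_s(a^-;D_s)}{\alpha-\delta}.\tag{9}$$
For $r=k$ and $|T|<k$, we have $|\mathcal S_x\setminus T|\ge k(x)-|T|\ge k(x)(1-|T|/k)$ almost everywhere. Hence
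$$(1-|T|/k)\,w_s^T\le w_s.\tag{10}$$
Under the condition stated before (3), it follows that $H_s(a^-;D_s)\le\int w_s(g_s-a^-)_+\,dQ$. Substituting in (9) and (2) gives (3).

## Appendix B. Proof of Proposition 1

Condition on the trial's law and its training sample. By randomization, the augmentation term has mean $\int w\widehat\rho_s(\tau_s-\widehat\tau_s)\,dP_s$. The conditional bias is therefore
$$\int w(\widehat\rho_s-\rho_s)(\tau_s-\widehat\tau_s)\,dP_s .$$
On the event in the proposition, this is at most $b$ in absolute value by the Cauchy–Schwarz inequality.

On the same event, the centered error $W$ is either zero or within Kolmogorov distance $C/(2\sqrt{n_s})$ of a centered normal law. This is the Berry–Esseen inequality for i.i.d. sums, whose constant is below $1/2$ (Shevtsova, 2011). Hence
$$\Pr[W\ge-v]+\Pr[W\ge v]\ge1-C/\sqrt{n_s}.$$
Since $\varepsilon_s^T+b\ge W$, averaging over the conditioning gives the inequality in B3. The same argument applies to $-W$. ∎

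## Appendix C. Proof of Theorem 2

Part 1 is Theorem 1 with $r=k$.

For the lower bounds, choose disjoint sets $C_1,\ldots,C_J$ of positive mass, each contained in or disjoint from every $E_s$. Fix an integer $N$ and numbers $0<y_1<\cdots<y_N$, to be specified. Each setting independently draws a uniform pair $(i,\ell)$ from $\{1,\ldots,J\}\times\{1,\ldots,N\}$. Its effect function is $y_\ell I_{C_i}/Q(C_i)$, which has integral $y_\ell$.

For $\kappa=1$, a trial reports this function on $E_s$. For $\kappa=2$, it reports either zero or twice the function, with equal probabilities. The latter error is symmetric. In both cases the report of trial $s$ is nonzero with probability
$$\pi_s=\frac{\#\{i:C_i\subseteq E_s\}}{\kappa J},$$
and this event is independent of its level $\ell$.

Let $U$ be any finite limit, and fix $\epsilon>0$. Once $y_1,\ldots,y_{\ell-1}$ are chosen, only finitely many data sets have all their nonzero reports at levels below $\ell$. Choose $y_\ell$ so large that $U<y_\ell$ with probability at least $1-\epsilon$ on each of them. The target's level is independent of the data, so
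$$\Pr[\psi_0>U]\ge\frac{1-\epsilon}N\sum_{\ell=1}^N\prod_s\Big(1-\pi_s\frac{N-\ell+1}N\Big).$$
Letting $N\to\infty$ and $\epsilon\to0$ shows that validity requires
$$\alpha\ge\int_0^1\prod_s(1-\pi_sp)\,dp .$$

For part 2, take $J=1$ and a set $C_1$ on which $\mathcal S_x$ is constant and has size $k$. The integral is $\int_0^1(1-p/\kappa)^k\,dp$, which equals the stated bound.

For part 3, take $J$ strata with $k$ trials each. The integral is $\int_0^1\{1-p/(\kappa J)\}^{kJ}\,dp$. It tends to $\kappa(1-e^{-k/\kappa})/k$ as $J\to\infty$. ∎

## Appendix D. Proof of Theorem 3

*Part 1.* Set $r=\lceil3/\alpha\rceil$, $\delta=1/r$, and $c=\alpha/3$. Let $a(D)$ equal $\max_{s\in\mathcal S_x}\tau_s(x)$ where $k(x)\ge2$, and $\Delta$ elsewhere. Define
$$G=G(D)=\int_{k(x)\ge2}\Big\{\max_{s\in\mathcal S_x}\tau_s(x)-\min_{s\in\mathcal S_x}\tau_s(x)\Big\}dQ,$$
and put
$$h(D)=G/c,\qquad U=\int a(D)\,dQ+h(D)+\Delta u(r-1).$$
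Under homogeneity $G=0$, which gives the stated bound on $U-\psi_0$.

For validity, we bound the sum in Lemma 2. Let
$$V_s=\int_{E_s\cap\{k(x)\ge2\}}\Big\{\tau_s(x)-\max_{t\in\mathcal S_x\setminus\{s\}}\tau_t(x)\Big\}_+dQ .$$
Let $G_s$ be the reduction in the integrated range $G$ caused by deleting trial $s$, where a single value has range zero.

At each $x$, at most one trial contributes to $\sum_sV_s$ and at most two contribute to $\sum_sG_s$. Each contribution is at most the range at $x$. Therefore
$$\sum_sV_s\le G,\qquad\sum_sG_s\le2G.$$
Inserting a new value cannot reduce a maximum or a range. Since $w_s^T\le1$, it follows that
$$H_s\{a(D^s);D_s\}\le V_s,\qquad h(D^s)\ge(G-G_s)/c.$$

If $G=0$, every term in Lemma 2 is zero. If $G>0$, we claim that
$$f_s\{a(D^s),h(D^s);D_s\}\le c\,\frac{V_s}G+\delta\,\frac{G_s}G .$$
This is immediate when $G_s=G$. Otherwise the left side is at most both $cV_s/(G-G_s)$ and $\delta$. It is thus at most their average with weights $1-G_s/G$ and $G_s/G$, which is the right side. Summing over $s$ gives at most $c+2\delta\le\alpha$.

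*Part 2.* We treat the two terms in the maximum separately.

Let $r_0=\lfloor1/(6\alpha)\rfloor-1\ge0$. Choose $T$ with $|T|\le r_0$ such that $C=\{x:\mathcal S_x\subseteq T\}$ has mass $u(r_0)$. Independently across settings, let the effect be $\Delta I_C$ with probability $p=1/(r_0+1)$, and zero otherwise. Only trials in $T$ can report a nonzero function, so all reports are zero with probability at least $(1-p)^{r_0}\ge e^{-1}$. Write $\Pr_0$ for the homogeneous law with zero effect. Validity gives
$$pe^{-1}\Pr\nolimits_0[U<\Delta u(r_0)]\le\alpha .$$
Hence $\Pr_0[U<\Delta u(r_0)]\le e/6<1/2$.

Next let $C=\{x:k(x)\le1\}$ and $\tau_s=\Delta\xi_sI_C$, where the $\xi_s$ are independent Bernoulli$(1/2)$ variables. Validity gives $\Pr[U<\Delta Q_1]\le2\alpha$. The sets $E_s\cap C$ are disjoint. Given $\xi=(\xi_1,\ldots,\xi_m)$, the data are therefore identical to those under the homogeneous effect
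$$\mu_\xi=\Delta\sum_s\xi_sI_{E_s\cap C}.$$
Since $\int(\mu_\xi+\mu_{1-\xi})\,dQ\le\Delta Q_1$, at least half of the vectors $\xi$ satisfy $\int\mu_\xi\,dQ\le\Delta Q_1/2$. For at least one of these, $\Pr[U<\Delta Q_1\mid\xi]\le4\alpha\le1/2$. The corresponding homogeneous law has the required property.

Applying parts 1 and 2 at each fixed $\alpha\le1/8$ proves the equivalence with (4). A limit valid at one level is also valid at every larger level. ∎

*Derivation of (5).* Write $d(x)=\max_{s\in\mathcal S_x}|g_s(x)-\tau_s(x)|$. Under homogeneity with common effect $\tau$,
$$\tau-a^-\le d,\qquad a^+-\tau\le d+\Delta I\{k(x)\le2\}.$$
If $|T|<r$ and $\mathcal S_x\setminus T$ is nonempty, then $|\mathcal S_x\setminus T|\ge\max\{1,k(x)-r+1\}\ge k(x)/r$. Thus $w_s^T\le rw_s$, and
$$H_s(a^-;D_s)\le r\Big\{\int w_sd\,dQ+\omega_s\max_T|\varepsilon_s^T|\Big\}.$$
Combining this with (2) and (9) gives (5).

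## Appendix E. Proof of Theorem 4

We use the identity of Rockafellar and Uryasev (2002): for integrable $Z\sim F$,
$$M_\alpha(F)=\min_a\{a+\mathrm E(Z-a)_+/\alpha\},\tag{11}$$
and the minimum is attained at any $a$ with $\Pr[Z>a]\le\alpha\le\Pr[Z\ge a]$.

*Part 1.* Put $c=\alpha-\kappa/k\ge\alpha/2$. At a given $x$, write $n=k(x)$ and $\ell=\lceil\alpha n\rceil$. Let $z_{(1)}\ge\cdots\ge z_{(n)}$ be the ordered values of $\tau_s(x)$ for $s\in\mathcal S_x$, and define
$$W(x)=z_{(\ell-2)}+\frac1{cn}\sum_i(z_{(i)}-z_{(\ell)})_+ .$$
Each order statistic of the $g_s(x)$ is within $d(x)=\max_{s\in\mathcal S_x}|g_s(x)-\tau_s(x)|$ of the corresponding $z_{(i)}$. By (10),
$$H_s(a^-;D_s)\le\int w_s(\tau_s-a^-)_+\,dQ+\omega_s\max_T|\varepsilon_s^T| .$$
Together with (9), these facts give
$$\widehat U\le b+\int W\,dQ+\Big(1+\frac1c\Big)\int d\,dQ+\frac1c\sum_s\omega_s\max_T|\varepsilon_s^T| .$$
The last two terms have total expectation at most $3\eta/\alpha$. It remains to show that $\mathrm E\{W(x)-M_\alpha(F_x)\}_+\le5L/\sqrt{\alpha k}$.

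Let $\widehat F_x$ be the empirical law of the $z_{(i)}$. By (11),
$$W(x)=M_\alpha(\widehat F_x)+(z_{(\ell-2)}-z_{(\ell)})+\Big(\frac1c-\frac1\alpha\Big)\frac1n\sum_i(z_{(i)}-z_{(\ell)})_+ .$$
We bound the three terms in turn.

For the first term, evaluate the empirical version of (11) at a population minimizer. This bounds $M_\alpha(\widehat F_x)$ by an average with mean $M_\alpha(F_x)$ and variance at most $L^2/(\alpha n)$. Therefore
$$\mathrm E\{M_\alpha(\widehat F_x)-M_\alpha(F_x)\}_+\le\frac{L}{2\sqrt{\alpha n}}.$$

For the second term, Stirling's inequalities bound the probability that a binomial variable with $n$ trials equals $i$, for $0<i<n$, by $[n/\{2\pi i(n-i)\}]^{1/2}$. The indices $i=\ell-2$ and $i=\ell-1$ satisfy $\alpha n/2\le i\le n/2$. For each of them,
$$\mathrm E(z_{(i)}-z_{(i+1)})=\int\Pr\big[\mathrm{Bin}\{n,1-F_x(y)\}=i\big]\,dy\le L\sqrt{\frac{2}{\pi\alpha n}} .$$

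In the third term, fewer than $\alpha n$ summands are nonzero, and each is at most $L$. The term is thus at most
$$\frac{L\kappa}{ck}\le\frac{4L}{\alpha k}\le\frac{2L}{\sqrt{\alpha k}} .$$

Since $n\ge k$ and $1/2+2\sqrt{2/\pi}+2<5$, part 1 follows.

*Part 2.* Put $\gamma=\alpha/(1-\epsilon)<1$ and $q^*=\max_jq_j$. Let $F_j^+$ be the law of $F_j^{-1}(1-\gamma V)$, with $V$ uniform on $(0,1)$. Its mean is $M_\gamma(F_j)$.

We use an opposite-ordering coupling of the kind familiar in risk aggregation (Embrechts et al., 2015). We construct $Z_j\sim F_j^+$ successively, so that each partial sum $\sum_{i\le j}q_iZ_i$ lies in an interval of length $Lq^*$. This holds for $j=1$.

For the next step, write the current sum as a nondecreasing function of a uniform variable, enlarging the probability space if necessary. Take $q_{j+1}Z_{j+1}$ to be a nonincreasing function of the same variable. Between any two arguments, the first function rises by at most $Lq^*$ and the second falls by at most $Lq^*$. Their sum therefore varies by at most $Lq^*$, which completes the induction.

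The full sum is thus never more than $Lq^*$ below its mean. Also $M_\gamma(F_j)\ge M_\alpha(F_j)-(1-\alpha/\gamma)L$. It follows that, almost surely,
$$\sum_jq_jZ_j\ge y:=M-L(\epsilon+q^*).$$

Use this vector with probability $\gamma$. Otherwise draw each coordinate from the lower $1-\gamma$ part of $F_j$. The resulting vector has marginals $F_j$. Taking it as the vector of cell effects, independently in each setting, defines a law $P'$ with $P'[\psi_0\ge y]\ge\gamma$. Under $P'$, the limit $U$ is independent of $\psi_0$. Validity therefore gives $\gamma P'[U<y]\le\alpha$, which is (6).

Finally, suppose the design is stratified, and let $P$ be any law with the given marginals. Modify $P'$ by drawing the function on each cell from its conditional law under $P$, given its cell average. The restriction to each cell then has the same law under $P$ and $P'$, and the law of $\psi_0$ under $P'$ is unchanged. Each trial observes only one cell, so by B2 and independence the data have the same law under $P$ and $P'$. Hence (6) also holds under $P$. ∎
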